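# Global solutions of reversible-irreversible port-Hamiltonian systems: an energy–entropy criterion and a converse under convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a reversible-irreversible port-Hamiltonian system with controls in a compact convex set has global solutions if some proper function of energy and entropy, nonincreasing in the entropy, has its time derivative bounded above. The conclusion persists when arbitrary reversible and irreversible couplings are added. Our main result is the converse: persistent global existence implies that such a function exists. The converse assumes at least three states, a linear entropy, positive temperature, and a smooth energy with positive definite Hessian that blows up at the boundary of a convex state space. A version for locally integrable controls contains the exergy theorem of Esterhuizen, Maschke, Preuster, Schaller and Worthmann. We apply the results to optimal control, heat exchanger networks and a gas-piston system.

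**Mathematics subject classifications.** 34A12, 49J15, 80M50, 93D30

## 1. Introduction

Port-Hamiltonian models describe a physical system through its energy and the exchange of power between its parts [13]. Reversible-irreversible port-Hamiltonian systems (RI-PHSs) [11] add an entropy function, so that both laws of thermodynamics are built into the state equation. Feedback design for this class is studied in [10] and optimal control in [9]. Since the equations are nonlinear, finite escape times have to be excluded.

For general differential equations, growth conditions that do so go back to Wintner [14]. Angeli and Sontag [1] characterized forward completeness by Lyapunov functions. More recent work treats open state spaces [7] and inputs of arbitrary magnitude [2]. These results concern one given system, and their Lyapunov functions depend on the full state.

The closest result for RI-PHSs is due to Esterhuizen, Maschke, Preuster, Schaller and Worthmann [4, Theorem 3.2]. Let $H$ be the energy, $S$ the entropy, $g$ the input matrix and $E=H-T_0S$ the exergy, possibly shifted by a constant. They prove global existence under two conditions along the solution:

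- **(A1)** $E\to\infty$ if $\|x\|\to\infty$.
- **(A2)** $\|g^\top E_x\|\le CE$ for controls in $\mathcal L^\infty$, or $\|g^\top E_x\|^p\le CE$ with some $p>1$ for controls in $\mathcal L^1$.

When these conditions hold on the state space, they give global existence whatever the internal couplings are. This is useful, because friction and conduction laws are often poorly known. We ask exactly when global existence has this robustness.

Our contributions are as follows. In Theorem 3.2 we replace $E$ by a nonlinear function $\Phi(H,S)$ and take the entropy production into account. The resulting criterion is always sufficient. Under the thermodynamic stability assumption (TS) below, which includes $n\ge3$, it is also **necessary** for global existence of the system together with all its extensions by further couplings. Corollary 3.3 then characterizes, under (TS), the data $(H,S,g)$ for which every RI-PHS has global solutions. In that class, no condition on $(H,S,g)$ alone can improve on ours, and the answer is the same for small bounded controls as for locally integrable ones. For heat exchanger networks it becomes an explicit integral test (Theorem 5.1).

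Sufficiency is a short Lyapunov argument in the spirit of the energy–Casimir method [13]. The work lies in the converse. It uses the theorem of [1] and the idea of backward approximation from [6]. It also reduces the dynamics by fast motion along level sets, an idea found in other settings in [5, 8]. Here that motion has to be generated by a single autonomous, locally Lipschitz vector field of port-Hamiltonian form.

**Outline.** Section 2 introduces the systems. Section 3 states and proves the main theorem, and Section 4 treats optimal control. Sections 5 and 6 contain the applications, and Section 7 concludes.

**Notation.** Subscripts denote derivatives, $\|\cdot\|$ is the Euclidean norm, $e_i$ are the unit vectors, and $r^+=\max\{r,0\}$. A continuous real function is *proper* if its sublevel sets are compact. A curve $z:[0,T)\to O$ *escapes* from $O$ if, for each compact $K\subset O$, we have $z(t)\notin K$ for all $t$ close to $T$.

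## 2. Reversible-irreversible port-Hamiltonian systems and their extensions

Let $X\subseteq\mathbb R^n$ be open. Let $H,S\in C^1(X)$ have locally Lipschitz gradients, and let $g:X\to\mathbb R^{n\times m}$ be locally Lipschitz. Write $\{S,H\}_J=S_x^\top JH_x$.

**Definition 2.1.** An *RI drift* is a vector field
$$
f=\Big(J_0+\sum_{k=1}^N\gamma_k\{S,H\}_{J_k}J_k\Big)H_x ,
$$
where $J_0(x)$ is skew-symmetric and locally Lipschitz with $J_0S_x=0$, the matrices $J_1,\dots,J_N$ are constant and skew-symmetric, and the functions $\gamma_k:X\to(0,\infty)$ are locally Lipschitz. The associated RI-PHS is
$$
\dot x=F(x,u):=f(x)+g(x)u,\qquad y_H=g^\top H_x,\quad y_S=g^\top S_x. \tag{2.1}
$$
An *extension* of (2.1) is a system $\dot x=F(x,u)+\tilde f(x)$, where $\tilde f$ is another RI drift for the same $H$ and $S$.

For $X=\mathbb R^n$, the systems (2.1) are those of [4], with the dependence of $\gamma_k$ and $g$ on $H_x(x)$ absorbed into $x$. Zero is an RI drift, and so is the sum of two RI drifts. Thus every extension is an RI-PHS, and (2.1) is one of its own extensions.

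Skew-symmetry gives the balances
$$
\dot H=y_H^\top u,\qquad \dot S=\sigma+y_S^\top u,\qquad \sigma:=\sum_k\gamma_k\{S,H\}_{J_k}^2\ge0. \tag{2.2}
$$
Passing to an extension can only increase $\sigma$.

For $x_0\in X$ and $u\in\mathcal L^1_{\rm loc}([0,\infty),\mathbb R^m)$, there is a unique maximal solution. It is either *global*, that is, defined on $[0,\infty)$, or it escapes from $X$ in finite time.

## 3. RI-PHSs: Global existence of solutions

### 3.1. The criterion

**Definition 3.1.** A *generalized exergy* is a proper function $W=\Phi(H,S)$ on $X$, where $\Phi(h,s)$ is $C^1$ on an open set containing $(H,S)(X)$ and satisfies $\Phi_s\le0$.

For the converse we use the following assumption.

**(TS)** We have $n\ge3$, $X$ is convex, and $S$ is linear. The energy is $C^\infty$ with $H_{xx}\succ0$, and $H(x)\to\infty$ as $x$ approaches any point of $\partial X$. There is a vector $e$ with $S(e)=1$ and $H_x^\top e>0$ on $X$.

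The last condition says that a temperature is positive. The boundary condition is void if $X=\mathbb R^n$. Assumption (TS) holds for the gas-piston system of [4] and for its heat exchanger networks with at least three compartments.

**Theorem 3.2 (Global existence and its converse).** *Let $\mathbb U\subset\mathbb R^m$ be nonempty, compact and convex. Consider the following statements about (2.1).*

*(a) There is a generalized exergy such that*
$$
\Phi_s\,\sigma+(\Phi_h\,y_H+\Phi_s\,y_S)^\top u\le1\qquad\text{on }X\times\mathbb U. \tag{3.1}
$$

*(b) For each compact $K\subset X$ and each $T>0$, there is a compact $K'\subset X$ such that all solutions of all extensions, with $x_0\in K$ and measurable $\mathbb U$-valued controls, exist and remain in $K'$ on $[0,T]$.*

*(c) All solutions of all extensions with measurable $\mathbb U$-valued controls are global.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c). Under (TS), the three statements are equivalent. If (TS) and these statements hold, $\Phi$ can be chosen $C^\infty$, and $H-T_0S$ is proper for some $T_0>0$.*

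*Proof.* By (2.2) and $\Phi_s\le0$, inequality (3.1) gives $W(x(t))\le W(x_0)+t$ for every extension. Since $W$ is proper, (b) follows. Clearly (b) implies (c).

The converse is assembled from the next three subsections. Assume (TS) and (c). Lemma 3.8 shows that an exergy is proper, which allows a reduction to a planar differential inequality. By Proposition 3.11, no solution of this inequality escapes in finite time. Proposition 3.10 then gives (a) with smooth $\Phi$. ∎

**Corollary 3.3 (Conditions on $H,S,g$ only).** *Let $\mathbb K\subseteq\mathbb R^m$ be a closed convex cone. Consider the following statements.*

*(a′) There is a generalized exergy with $W_x^\top gu\le\|u\|$ on $X\times\mathbb K$.*

*(b′) Solutions are global for every RI drift, every $x_0$ and every $u\in\mathcal L^1_{\rm loc}([0,\infty),\mathbb K)$.*

*(c′) For some $\varepsilon>0$, solutions are global for every RI drift, every $x_0$ and every $\mathbb K$-valued $u$ with $\|u\|_{\mathcal L^1},\|u\|_{\mathcal L^\infty}\le\varepsilon$.*

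*Then (a′)$\Rightarrow$(b′)$\Rightarrow$(c′), and (a′) gives*
$$
W(x(t))\le W(x_0)+\int_0^t\|u(\tau)\|\,d\tau. \tag{3.2}
$$
*Under (TS), the three statements are equivalent.*

*Proof.* Estimate (3.2) follows from (2.2). It implies (b′), which implies (c′).

Assume (TS) and (c′). Take $f=0$ and $\mathbb U=\{u\in\mathbb K:\|u\|\le\varepsilon\}$. Suppose a solution of an extension escapes at a finite time $T$. Restarting it at time $(T-1)^+$ and switching the control off after $T$ contradicts (c′). Hence (c) holds, and Theorem 3.2 provides a function $W$. By homogeneity in $u$, the function $\varepsilon W$ satisfies (a′). ∎

**Remark 3.4.** Either form of (A2) implies $E\ge0$ and $\|g^\top E_x\|\le C'(1+E)$. Thus $W=\log(1+E)/C'$ satisfies the inequality in (a′). The proof of (3.2) uses that inequality only along the solution. Together with (A1), this recovers [4, Theorem 3.2], now for all locally integrable controls.

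The next example uses the entropy production in (3.1). The one after it shows that $n\ge3$ cannot be dropped from (TS).

**Example 3.5.** Let $H=e^{x_1}+\frac12(x_2^2+x_3^2)$, $S=x_1$ and $|u|\le1$, and consider
$$
\dot x_1=2(x_3^2+x_3^4)e^{-x_1},\qquad \dot x_2=x_3,\qquad \dot x_3=-x_2-2(x_3+x_3^3)+x_3^3u.
$$
This is an RI-PHS with $J_0=e_2e_3^\top-e_3e_2^\top$, $J_1=e_1e_3^\top-e_3e_1^\top$ and $\gamma_1=2(1+x_3^2)e^{-x_1}$. The generalized exergy $W=2H-e^S+\log(1+e^{-S})$ satisfies
$$
\dot W\le2x_3^4u-2(x_3^2+x_3^4)\le0.
$$
Hence all extensions have global solutions. No condition on $(H,S,g)$ alone can show this, since zero drift and $u=1$ give $\dot x_3=x_3^3$.

**Example 3.6.** Let $n=2$, $H=e^{x_1}+e^{x_2}$, $S=x_1+x_2$, $f=0$, $\mathbb U=[-1,1]$ and
$$
g=H\big[(x_1-x_2)^+\sin^2H+(x_2-x_1)^+\cos^2H\big](1,-1)^\top.
$$
Both $g$ and every RI drift vanish on the diagonal, so each side of it is invariant. On one side $H$ cannot cross a zero of the sine, and on the other it cannot cross a zero of the cosine. Since $S$ is nondecreasing, all solutions are bounded, and (c) holds.

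Evaluating (3.1) at $\pm(t,-t)$, however, gives $|\Phi_h(h,0)|\le h^{-2}$ for large $h=2\cosh t$. Then $W$ is bounded on the line $S=0$, so (a) fails.

### 3.2. Reduction to the plane

We will repeatedly modify an escaping solution without losing its escape. As in [6], this is possible if the initial value is allowed to change.

**Lemma 3.7.** *Let $0=t_0<t_1<\dots\to T\le\infty$. Let $z:[0,T)\to\mathbb R^k$ be locally absolutely continuous, and let $\rho,L$ be positive continuous functions on $[0,T)$. There are $\varepsilon_j>0$ with the following property. Suppose that $G(t,\zeta)$ is defined for $\|\zeta-z(t)\|\le\rho(t)$, is measurable in $t$ and $L(t)$-Lipschitz in $\zeta$, and satisfies*
$$
\int_{t_j}^{t_{j+1}}\|\dot z-G(t,z)\|\,dt\le\varepsilon_j\qquad\text{for all }j.
$$
*Then $\dot{\tilde z}=G(t,\tilde z)$ has a solution on $[0,T)$ with $\|\tilde z-z\|\le\rho$.*

*Proof.* Extend $G$ to all $\zeta$ by projecting onto the ball. Put
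$$
\Lambda(t)=\int_0^tL,\qquad \varepsilon_j=2^{-j-1}e^{-\Lambda(t_{j+1})}\min_{[0,t_{j+1}]}\rho.
$$
Solve the equation backwards from $z_l(t_l)=z(t_l)$. For $t\in[t_j,t_{j+1}]$ with $j<l$, Grönwall's inequality gives
$$
\|z_l(t)-z(t)\|\le\sum_{i\ge j}e^{\Lambda(t_{i+1})}\varepsilon_i\le\rho(t).
$$
The derivatives $\dot z_l$ have a common locally integrable bound. A subsequence therefore converges locally uniformly to the required solution. ∎

If $z$ escapes from an open set $O$ and $\rho\le\min\{1,\frac12\operatorname{dist}(z,\partial O)\}$, then $\tilde z$ lies in $O$ and also escapes. We always take $\rho$ small enough to preserve escape.

**Lemma 3.8.** *Under (TS) and (c), the function $E=H-T_0S$ is proper for some $T_0>0$.*

*Proof.* The sublevel sets of $H$ are convex and closed in $\mathbb R^n$. The nonempty sublevel sets of a closed convex function share one recession cone [12, Theorem 8.7]. Fix $\bar x\in X$, and suppose that
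$$
C=\{x\in X:S(x)=S(\bar x),\ H(x)\le H(\bar x)\}
$$
is unbounded. Then this cone contains a unit vector $p\in\ker S$. Thus $H$ is nonincreasing in the direction $p$, and strict convexity gives $p^\top H_x<0$ on $X$.

As $n\ge3$, there is a unit vector $q\in\ker S$ orthogonal to $p$. The matrix $J=pq^\top-qp^\top$ satisfies $JS_x=0$ and $q^\top JH_x>0$. A maximal forward solution $z$ of $\dot z=JH_x(z)$ therefore escapes from $X$, in finite or infinite time. Indeed, $q^\top x$ would otherwise be constant on a nonempty, locally invariant limit set.

Fix $u_0\in\mathbb U$. For a positive continuous function $\eta$, put
$$
\epsilon(x)=\min\Big\{1,\ \inf_t\big(\eta(t)+\|x-z(t)\|\big)\Big\}.
$$
This function is $1$-Lipschitz and satisfies $\epsilon(z(t))\le\eta(t)$. It is positive because $z$ escapes. The fields $JH_x+\epsilon F(\cdot,u_0)$ have local Lipschitz bounds independent of $\eta$. For sufficiently small $\rho,\eta\le e^{-t}$, Lemma 3.7 gives an escaping integral curve $\tilde z$ of this field, and $\epsilon(\tilde z(t))\le2e^{-t}$.

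In the time $d\tau=\epsilon(\tilde z)\,dt$, this curve escapes in finite time and solves the extension with $\tilde f=\epsilon^{-1}JH_x$. This contradicts (c).

Hence $C$ is compact. At a minimizer of $H$ on $C$ we have $H_x=T_0S_x$, with $T_0=H_x^\top e>0$. The closed convex function $E$ has this point as its unique minimizer. Its sublevel sets therefore have trivial recession cone and are compact. ∎

For the rest of this section, assume (TS) and that $E$ is proper.

For $s\in S(X)$, let $x^*(s)$ be the minimizer of $H$ on $\{S=s\}$, and put $h_*(s)=H(x^*(s))$. Both are smooth by the implicit function theorem, and
$$
H_x(x^*(s))=h_*'(s)S_x,\qquad h_*'(s)=H_x(x^*(s))^\top e>0.
$$
As $s\to\sup S(X)$, the point $x^*(s)$ leaves every compact set, so $h_*(s)=E(x^*(s))+T_0s\to\infty$. The range of $h_*$ is thus an interval $(h_-,\infty)$ with $h_-\ge-\infty$.

The function $A=H-h_*(S)\ge0$ vanishes exactly on the curve $\mathcal E=x^*(S(X))$. This curve is also the set where $H_x$ and $S_x$ are parallel. Let $\Theta$ be the unit sphere of $\ker S$, and define
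$$
D=\{(h,r):r\ge0,\ h-r^2>h_-\},\qquad \pi=(H,\sqrt A):X\to D.
$$
On $\pi^{-1}(h,r)$ the entropy equals $s(h,r)=h_*^{-1}(h-r^2)$.

**Lemma 3.9.** *There is a smooth surjection $P:D\times\Theta\to X$ with $\pi(P(h,r,\theta))=(h,r)$ that restricts to a diffeomorphism from $\{r>0\}$ onto $X\setminus\mathcal E$. The functions*
$$
a=H_x(P)^\top F(P,u),\qquad b=\frac{A_x(P)^\top F(P,u)}{2r}
$$
*are affine in $u$ and extend to locally Lipschitz functions on $D\times\Theta\times\mathbb R^m$. They satisfy*
$$
a(h,0,-\theta,u)=a(h,0,\theta,u),\qquad b(h,0,-\theta,u)=-b(h,0,\theta,u). \tag{3.3}
$$

*Proof.* Taylor's formula gives $A(x^*(s)+\varrho\theta)=\varrho^2Q$, where
$$
Q=\int_0^1(1-t)\,\theta^\top H_{xx}(x^*(s)+t\varrho\theta)\,\theta\,dt>0.
$$
The map $\varrho\mapsto\varrho\sqrt Q$ has positive derivative. At zero this follows from $Q>0$, and elsewhere from strict convexity. Its range is $\mathbb R$ because $E$ is proper. Hence $\varrho\sqrt Q=r$ has a smooth solution $\varrho(s,r,\theta)$.

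Set $P=x^*(s)+\varrho\theta$ with $s=s(h,r)$. Off $\mathcal E$, its smooth inverse is given by $\pi(x)$ and the direction of $x-x^*(S(x))$. Since $A_x=0$ on $\mathcal E$,
$$
\frac{A_x(P)}{2r}=\frac1{2\sqrt Q}\int_0^1A_{xx}(x^*(s)+t\varrho\theta)\,\theta\,dt.
$$
This is smooth up to $r=0$. There it is odd in $\theta$, while $P$ is independent of $\theta$. ∎

In particular, $\pi^{-1}(K)=P(K\times\Theta)$ is compact for compact $K\subset D$.

An added RI drift leaves $h$ unchanged and can only decrease $r$. We therefore call a locally Lipschitz curve $(h,r):[0,T)\to D$ an *escape path* if $T<\infty$, the curve escapes from $D$, and
$$
\dot h=a(h,r,\theta,u),\qquad \dot r\le b(h,r,\theta,u)\qquad\text{a.e.} \tag{3.4}
$$
for some measurable $\theta(t)\in\Theta$ and $u(t)\in\mathbb U$.

### 3.3. Construction of a generalized exergy

**Proposition 3.10.** *If there is no escape path, then (a) holds with $\Phi\in C^\infty$.*

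*Proof. Step 1: an auxiliary system.* The function $G=h-T_0s(h,r)+r$ is smooth on $D$ and satisfies $G_r\ge1$. It is proper, since $G\circ\pi=E+\sqrt A$. We can therefore choose a smooth $\varphi$, with $\varphi'>0$ decaying sufficiently fast, such that $\chi=\varphi(G)$ satisfies
$$
\chi_ha+\chi_rb\le1\qquad\text{on }D\times\Theta\times\mathbb U.
$$
Moreover, $\chi$ is bounded below and $\chi_r>0$.

On the open convex set $\hat D=\{(h,r):(h,r^+)\in D\}$, consider
$$
\dot h=(1-v)a,\qquad \dot r=(1-v)b-v/\chi_r. \tag{3.5}
$$
Here $a,b,\chi_r$ are evaluated at $(h,r^+)$, and the controls are $(\theta,u,v)\in\Theta\times\mathbb U\times[0,1]$.

*Step 2: the system (3.5) is forward complete.* Suppose a solution escapes from $\hat D$ at $T<\infty$. By Lemma 3.7, we may replace $v$ on $[t_j,t_{j+1})$ by $\min\{v,1-\eta_j\}$, with small $\eta_j>0$, and still have an escaping solution.

Then $(h,r^+)$ escapes from $D$. To see this, suppose it has a limit point in $D$ as $t\to T$. The speed of $(h,r)$ is bounded while $(h,r^+)$ is near that point. As $T<\infty$, the curve $(h,r^+)$ eventually stays near it, and $(h,r)$ converges in $\hat D$. This is impossible.

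The locally bi-Lipschitz time change $d\tau=(1-v)\,dt$ gives $\dot h=a$ and $\dot r\le b$ on a bounded interval. Almost everywhere on $\{r\le0\}$, the derivative of $r^+$ is zero. On that set, replace $\theta$ by $-\theta$ wherever $b<0$. By (3.3), the curve $(h,r^+)$ is now an escape path, a contradiction.

*Step 3: a monotone Lyapunov function.* The set $\hat D$ is diffeomorphic to $\mathbb R^2$. Using spherical angles and the projections onto $\mathbb U$ and $[0,1]$, we can parametrize the control set by a closed ball through a Lipschitz map. Theorem A.1 thus gives a smooth proper $V$ on $\hat D$ whose derivative along (3.5) is at most $1$.

Take $v=0$ and $v=1$ in this inequality. The proper function $Y=V+\chi$ on $D$ then satisfies
$$
Y_ha+Y_rb\le2,\qquad Y_r\ge0. \tag{3.6}
$$

*Step 4: smoothness across $\mathcal E$.* By (3.3) and (3.6), at $r=0$ we have $Y_ha+\beta Y_rb\le2$ for all $|\beta|\le1$. By continuity and compactness of $\Theta\times\mathbb U$, there is a positive continuous function $\epsilon_0$ on $(h_-,\infty)$ such that $(h,\epsilon_0(h))\in D$ and
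$$
Y_h(h,r')\,a+Y_r(h,r')(\eta a+\beta b)\le3 \tag{3.7}
$$
whenever $r,r',|\eta|\in[0,\epsilon_0(h)]$ and $\beta\in[0,1]$. Here $a,b$ are evaluated at $(h,r,\theta,u)$.

A locally finite sum of small bump functions gives a smooth $\epsilon>0$ with $\epsilon+|\epsilon'|\le\epsilon_0$. Let $\mu$ be smooth and constant near $0$, with $0\le\mu'\le1$ and $\mu(t)=t$ for $t\ge1$. Put
$$
R(h,r)=\epsilon(h)\,\mu\big(r/\epsilon(h)\big),\qquad \tilde Y(h,r)=\tfrac13Y(h,R(h,r)).
$$
For $r\ge\epsilon$ we have $R=r$. For $r\le\epsilon$ we have $r\le R\le\epsilon$, $0\le R_r\le1$ and $|R_h|\le|\epsilon'|$. Hence (3.6) and (3.7) give
$$
\tilde Y\ge Y/3,\qquad \tilde Y_r\ge0,\qquad \tilde Y_ha+\tilde Y_rb\le1.
$$

Near $r=0$, the function $\tilde Y$ is independent of $r$. Consequently
$$
\Phi(h,s)=\tilde Y\Big(h,\sqrt{(h-h_*(s))^+}\Big)
$$
is smooth on $(h_-,\infty)\times S(X)$, with $\Phi_s\le0$. The function $W=\Phi(H,S)=\tilde Y\circ\pi$ is proper. It satisfies $W_x^\top F\le1$ off $\mathcal E$, and hence on $X$ by continuity. This is (3.1). ∎

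### 3.4. Construction of an extension with finite escape time

**Proposition 3.11.** *If there is an escape path, then (c) fails.*

*Proof.* We turn the escape path into an embedded curve in $X$ and read off the required drift along it. After each modification we keep the same notation.

*Step 1: we may assume $r>0$.* Choose a continuous $\rho>0$ so small that the boxes $[h-\rho,h+\rho]\times[r,r+\rho]$ lie in $D$ and every curve in these boxes escapes. Let $L(t)$ be a continuous Lipschitz bound for $a,b$ on the boxes, in the $1$-norm and uniformly in $\theta,u$.

Multiplying a positive nonincreasing $C^1$ minorant of $\rho$ by $\exp(-2\int_0^tL)$ gives a function $\delta$ with
$$
0<\delta\le\rho,\qquad \dot\delta\le-2L\delta.
$$
Put $\tilde r=r+\delta$. Solve $\dot{\tilde h}=a(\tilde h,\tilde r,\theta,u)$ backwards from $\tilde h(t_l)=h(t_l)$, where $t_l\to T$. As long as $|\tilde h-h|\le\delta$, we have $|\dot{\tilde h}-\dot h|\le2L\delta\le-\dot\delta$. Thus $|\tilde h-h|\le\delta-\delta(t_l)$ on all of $[0,t_l]$.

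A subsequential limit solves the equation on $[0,T)$ and satisfies $|\tilde h-h|\le\delta$. Finally,
$$
\dot{\tilde r}\le b(h,r,\theta,u)-2L\delta\le b(\tilde h,\tilde r,\theta,u).
$$
So $(\tilde h,\tilde r)$ is an escape path with $\tilde r>0$.

*Step 2: smooth controls and strict inequality.* Write $\dot r=b-v$ with $v\ge0$ locally bounded. On each interval of a partition of $[0,T)$, approximate $\theta,u,v$ in $\mathcal L^1$ by step functions with values in $\Theta$, $\mathbb U$ and $(0,\infty)$. Join consecutive values smoothly over short intervals. This is possible because $\mathbb U$ is convex and, as $n\ge3$, the sphere $\Theta$ is connected.

Lemma 3.7, with $\rho<r$, gives a $C^1$ escape path with $r>0$, smooth controls and $\dot r<b$. Use $(h,\xi)$, where $\xi=r\theta\in\ker S\setminus\{0\}$, as coordinates on $X\setminus\mathcal E$. The path satisfies
$$
\dot h=a(h,\xi,u),\qquad \frac{\xi^\top\dot\xi}{\|\xi\|}<b(h,\xi,u). \tag{3.8}
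$$

*Step 3: we may assume that $\xi$ is polygonal.* The gap in the inequality (3.8) is bounded away from zero on compact time intervals. Hence there is a continuous $\rho>0$ such that changing $h,\xi,\dot\xi$ by at most $\rho$ preserves this inequality, the condition $\xi\ne0$, and the escape.

Interpolate $\xi$ linearly on a fine grid accumulating only at $T$. Then move the vertices slightly, one after another, so that the velocities of any two edges are linearly independent. At each vertex this only requires avoiding finitely many lines in $\ker S$, which has dimension at least two.

If the approximation is close enough, Lemma 3.7 applied to the scalar equation for $h$ restores the equality in (3.8), and changes $h$ by at most $\rho$. Now (3.8) holds on every closed edge, with one-sided derivatives at its ends.

*Step 4: we may assume that $z=(h,\xi)$ is injective.* Let $t_j$ be the grid points. On each edge, $z$ is injective. Put $\alpha_0=0$. Given $\alpha_i\in[t_j,t_{j+1})$, let $\alpha_{i+1}\ge t_{j+1}$ be the last time at which $z$ lies in $z([\alpha_i,t_{j+1}])$. This time exists because the path escapes. Choose $\beta_i\in[\alpha_i,t_{j+1}]$ with $z(\beta_i)=z(\alpha_{i+1})$.

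Concatenate the restrictions of $(z,u)$ to the intervals $[\alpha_i,\beta_i]$, omitting any of length zero. The resulting curve is continuous, and it is injective by the choice of last times. It escapes in finite time and satisfies (3.8) on each piece. Different pieces come from different edges, so their $\xi$-velocities are linearly independent. The control may now jump at the corners.

*Step 5: rounding the corners.* Let $t_j$, $j\ge1$, be the new corners, and put $t_0=0$. Let $\ell_j=t_{j+1}-t_j$, and let $w_j$ be the $\xi$-velocity on $[t_j,t_{j+1}]$. Choose $0<\tau_j<\frac14\min\{\ell_{j-1},\ell_j\}$.

On $[t_j-\tau_j,t_j+\tau_j]$, replace $(\dot\xi,u)$ by the affine interpolation of its endpoint values. The integral of $\dot\xi$ over this interval is unchanged, so $\xi$ changes only inside it. The new $\dot\xi$ and $u$ are locally Lipschitz, and $u$ takes values in $\mathbb U$.

For small $\tau_j$, Lemma 3.7 again restores the equation for $h$, and the new curve lies within any prescribed positive continuous distance of the old one. The inequality in (3.8) is affine in $(\dot\xi,u)$ and is strict for both one-sided limits at $t_j$. It therefore persists.

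We check that injectivity can be kept. Let $x$ and $\tilde x$ be the old and new curves in $X$. The intervals
$$
I_j=(t_{j-1}+\ell_{j-1}/4,\ t_{j+1}-\ell_j/4),\qquad j\ge1,
$$
with $I_1$ extended to include $0$, form a relatively open cover of $[0,T)$. On $I_j$, the new $\dot\xi$ is a convex combination of $w_{j-1}$ and $w_j$. A linear functional equal to $1$ on both vectors shows that $\tilde x$ is injective on $I_j$ and has nonzero velocity.

Let $Z\subset[0,T)^2$ be the set of pairs that lie in no common $I_j$. It is symmetric, relatively closed and disjoint from the diagonal. Since $x$ is injective and escapes, the function
$$
\kappa(t)=\inf\{\|x(t)-x(t')\|:(t,t')\in Z\}
$$
is bounded away from zero on compact intervals. We may therefore require $\|\tilde x-x\|<\kappa/2$. Then $\tilde x(t)\ne\tilde x(t')$ also for $(t,t')\in Z$.

*Step 6: the drift.* We now have an injective curve $x:[0,T)\to X\setminus\mathcal E$, with $T<\infty$, that escapes from $X$. Its velocity is nonzero and locally Lipschitz. Hence its image $\Gamma$ is closed in $X$, and time is a locally Lipschitz function on $\Gamma$.

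It follows that $w=\dot x-F(x,u)$ is a locally Lipschitz function on $\Gamma$. By (3.8), $H_x^\top w=0$ and $A_x^\top w<0$. Since $A_x=H_x-h_*'S_x$, we obtain $S_x^\top w>0$.

With $J^{ij}=e_ie_j^\top-e_je_i^\top$, put
$$
f_1=\sum_{i<j}\{S,H\}_{J^{ij}}J^{ij}H_x=\|H_x\|^2S_x-(S_x^\top H_x)H_x.
$$
Then $H_x^\top f_1=0$, and $S_x^\top f_1>0$ off $\mathcal E$. Let $p$ be the orthogonal projection of $H_x$ onto $\ker S$, which is nonzero off $\mathcal E$. On $\Gamma$, define
$$
\gamma=\frac{S_x^\top w}{S_x^\top f_1}>0,\qquad \bar w=w-\gamma f_1,\qquad \tilde J_0=\frac{\bar wp^\top-p\bar w^\top}{\|p\|^2}.
$$
The vector $\bar w$ is orthogonal to $H_x$ and $S_x$. Thus $\tilde J_0S_x=0$ and $\tilde J_0H_x=\bar w$.

By local Lipschitz extension and a partition of unity, extend $\log\gamma$ and $\tilde J_0$ from $\Gamma$ to locally Lipschitz maps on $X$. We extend $\tilde J_0$ within the linear space of skew-symmetric matrices that annihilate the constant vector $S_x$.

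Then $\tilde f=\tilde J_0H_x+\gamma f_1$ is an RI drift that equals $w$ on $\Gamma$. The curve $x$ solves the corresponding extension and escapes at time $T$. ∎

This completes the proof of Theorem 3.2.

## 4. RI-PHSs: Existence of optimal controls

We consider the problem of [4, 9]: minimize
$$
\int_0^T\Big([\alpha_1y_H-\alpha_2T_0y_S]^\top u+\alpha_3\|Cx-y^{\rm ref}\|^2\Big)\,dt \tag{4.1}
$$
over $u\in\mathcal U_T$, subject to (2.1), $x(0)=x_0$ and $x(T)\in\mathbb X_T$. The weights $\alpha_i\ge0$, the matrix $C$ and the vector $y^{\rm ref}$ are given.

**Theorem 4.1.** *Let $\mathbb X_T$ be closed in $X$, and suppose that an admissible pair exists. Then (4.1) has a minimizer in each of the following cases.*

1. *Statement (a) holds for a compact convex $\mathbb U$, and $\mathcal U_T$ consists of all measurable $\mathbb U$-valued controls.*
2. *Statement (a′) holds, and $\mathcal U_T$ is a weakly compact subset of $\mathcal L^1$ consisting of $\mathbb K$-valued controls.*

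*Proof.* We use the classical direct method; see [3]. In both cases $\mathcal U_T$ is weakly compact in $\mathcal L^1$. A minimizing sequence $u_k$ is therefore bounded and uniformly integrable, and a subsequence converges weakly to some $u\in\mathcal U_T$.

By (b) or (3.2), the states $x_k$ lie in one compact subset of $X$. Uniform integrability makes them equicontinuous, so a subsequence converges uniformly. The dynamics and the cost are affine in $u$ with continuous coefficients. We can thus pass to the limit in the integral equation, the cost and the terminal constraint. ∎

The second case allows unbounded controls, for example under a constraint $\|u\|_{\mathcal L^p}\le M$ with $p>1$.

**Remark 4.2.** Convexity of $\mathbb U$ cannot be omitted, and it should also be assumed in [4, Theorem 4.2]. Take $H=e^x$, $S=x$, $\dot x=u$, $x_0=0$, $\mathbb X_T=\mathbb R$ and $\mathbb U=\{-1,1\}$. The cost $\int_0^Tx^2\,dt$ has infimum zero, which is not attained.

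## 5. Global solutions for networks of heat exchangers

Consider $n$ compartments with entropies $x_i\in\mathbb R$, and let
$$
H=\sum_iU_i(x_i),\qquad S=\sum_ix_i.
$$
Assume that each $U_i$ is smooth, with $U_i''>0$ and $U_i(x_i)\to0$ as $x_i\to-\infty$. The networks in [4] have exponential $U_i$. The sets $\{H\le c,\ S\ge-c\}$ are compact, and (TS) holds if $n\ge3$.

The temperature of compartment $i$, as a function of its energy, is the increasing function $\vartheta_i=U_i'\circ U_i^{-1}$. Suppose entropy is supplied to the compartments in a nonempty index set $\mathcal P$, so that $g$ has the columns $e_i$, $i\in\mathcal P$. Put $\vartheta=\max_{i\in\mathcal P}\vartheta_i$.

**Theorem 5.1 (Integral test).** *If*
$$
\int_1^\infty\frac{dh}{\vartheta(h)}=\infty, \tag{5.1}
$$
*then solutions are global for every RI drift and every locally integrable control. If $n\ge3$ and (5.1) fails, then for each $\varepsilon>0$ there are an RI drift, an initial state and a control with $\|u\|_{\mathcal L^1},\|u\|_{\mathcal L^\infty}\le\varepsilon$ for which the solution blows up in finite time.*

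*Proof.* Under (5.1), the function
$$
W=\int_0^H\frac{d\eta}{1+\vartheta(\eta)}+\log(1+e^{-S})
$$
is a generalized exergy. For $i\in\mathcal P$ we have $0<U_i'(x_i)\le\vartheta(H)$, and hence $|W_{x_i}|\le1$. A multiple of $W$ satisfies (a′) with $\mathbb K=\mathbb R^m$.

Conversely, let $n\ge3$ and assume (c′). Corollary 3.3 gives a generalized exergy with
$$
|\Phi_hU_i'(x_i)+\Phi_s|\le1,\qquad i\in\mathcal P. \tag{5.2}
$$
For each index $i$ and all large $h$, the set $\{H=h,\ S=0\}$ contains a point $x^{(i)}$ with $\sum_{j\ne i}U_j(x_j)\le1$. Such a point lies on the ray $x_i=(n-1)t$, $x_j=-t$ for $j\ne i$.

For $i\in\mathcal P$, compare (5.2) at $x^{(i)}$ and at $x^{(j)}$ with $j\ne i$. Maximizing over $i$ gives
$$
|\Phi_h(h,0)|\,\big(\vartheta(h-1)-\vartheta(1)\big)\le2.
$$
If (5.1) fails, then $\vartheta\to\infty$ and $\Phi_h(\cdot,0)$ is integrable at infinity. Thus $W$ is bounded along one of these rays, contradicting properness. ∎

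For a single port $i$, the substitution $h=U_i(x_i)$ shows that (5.1) always holds. **With one port, no growth condition on the energies is needed.** In contrast, (A2) fails on the state space for $U_i=\exp(e^{x_i})-1$, for every $T_0$ and every shift, because $U_i'/U_i\to\infty$.

The criterion also gives more for the exponential energies of [4].

**Theorem 5.2 (State-dependent ports).** *Let $U_i=e^{x_i}$, and let $g$ be locally Lipschitz with $\|g(x)\|\le\omega(\|x\|_\infty)$. Suppose that $\omega$ is positive, continuous and nondecreasing, with $\int_0^\infty dr/\omega(r)=\infty$. Then solutions are global for every RI drift and every locally integrable control.*

*Proof.* Put $G=(n+1)\log(1+H)-S$ and $M=\max_ix_i^+$. Then
$$
G\ge M+\sum_i(M-x_i)\ge\|x\|_\infty,
$$
and $G_x$ is bounded. Hence $W=\int_0^Gdr/\omega(r)$ is a generalized exergy with $g^\top W_x$ bounded. Corollary 3.3 applies to a multiple of $W$. ∎

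An example is the convective port $g=(x_2-x_1)e_1$. At $x=(\log t,-t,0,\dots,0)$ we have $E\sim(1+T_0)t$ and $|g^\top E_x|\sim t^2$ as $t\to\infty$. So (A2) fails on the state space for every $T_0$. Moreover, a bound on $|g^\top\psi(E)_x|$ forces $\psi'(E)=O(E^{-2})$, so $\psi(E)$ cannot be proper. Even nonlinear functions of the exergy are therefore insufficient here.

## 6. Global solutions for a gas-piston system

The state consists of entropy, volume and momentum. On $X=\mathbb R\times(0,\infty)\times\mathbb R$, let
$$
H=K_1e^{K_2x_1}x_2^{-2/3}+K_3x_3^2+K_4x_2,\qquad S=x_1,
$$
with $K_i>0$. Assumption (TS) holds with $e=e_1$, and the temperature is $\vartheta=H_{x_1}$.

In addition to the entropy flow $u_1$ considered in [4], we allow a force $u_2$ and a heat flow $u_3$. Thus $g=(e_1,\ e_3,\ e_1/\vartheta)$.

**Theorem 6.1.** *For every RI drift, every $x_0\in X$ and every locally integrable control with $u_3\ge0$, the solution is global. In particular, the volume stays positive.*

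*Proof.* Take $W=\log(1+H)+\log(1+e^{-S})$. A bound on $W$ bounds $x_1$ from below, and $x_2$ and $|x_3|$ from above. The first term of $H$ then bounds $x_1$ from above and $x_2$ away from zero. So $W$ is a generalized exergy.

Since $0<\vartheta\le K_2H$, we have
$$
-1\le W_{x_1}\le K_2,\qquad |W_{x_3}|\le\sqrt{K_3},\qquad W_{x_1}/\vartheta\le1.
$$
A multiple of $W$ satisfies (a′) with $\mathbb K=\mathbb R^2\times[0,\infty)$. ∎

The sign restriction cannot be dropped. For $u=(0,0,-1)^\top$ we have $\dot H=-1$ while $H>0$, so no solution is global. A condition such as (A2), which is symmetric in the control, cannot make this distinction.

The existence proofs in Sections 5 and 6 all verify (a′). Theorem 4.1 therefore gives optimal controls for these systems under its assumptions on the constraints.

## 7. Conclusion and outlook

Under (TS), an RI-PHS with a compact convex control set has global solutions, together with all its extensions, exactly when a function of energy and entropy satisfies (3.1). The sufficient direction needs no convexity of the energy, and its version for integrable controls contains the exergy theorem of [4].

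The converse concerns the whole family of extensions. A particular system may have global solutions although (a) fails, and the drift constructed in Proposition 3.11 need not obey a familiar law such as Fourier's. It remains open to find exact criteria for narrower families of couplings, and for nonconvex energies whose joint level sets with the entropy are disconnected.

## Appendix A. The theorem of Angeli and Sontag

**Theorem A.1** ([1, Theorem 2]). *Let $G:\mathbb R^k\times\mathbb R^l\to\mathbb R^k$ be locally Lipschitz, and let $B\subset\mathbb R^l$ be a closed ball. Suppose that all solutions of $\dot z=G(z,d)$ with measurable $d:[0,\infty)\to B$ are global. Then there is a smooth proper function $V_0:\mathbb R^k\to[0,\infty)$ such that*
$$
\nabla V_0(z)^\top G(z,d)\le V_0(z)\qquad\text{for all }z\in\mathbb R^k,\ d\in B.
$$

In Proposition 3.10 we use $V=\log(1+V_0)$, whose derivative along the system is at most $1$.
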